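# A Quadratic Threshold for Estimate-dependent Process Noise Covariance in Kalman Filtering of Contractive, Nearly Affine Reaction Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Extended Kalman Filter (EKF) for a reaction network can take its process noise covariance from the Chemical Langevin Equation (CLE), evaluated at the current estimate. We ask whether this feedback from estimate to gain can by itself destabilize the filter. Suppose that the drift is a contraction whose tangent maps have bounded intercepts, as for stable first-order networks. If the covariance grows with an exponent below two and the signal has bounded moments, then all moments of the error are bounded for all time. This holds for every linear sensor, with no further restriction on the sampling interval. The exponent two is sharp. We give a two-species network with affine contractive drift, a differential sensor and two reactions of order $p$, where negative propensities enter the covariance through their absolute values. For $p=2$, the CLE signal and every constant-covariance filter are bounded in mean square, but every positive moment of the error of the CLE-based filter diverges exponentially. For $p\ge3$, the estimate tends to infinity with positive probability, although the true jump process has bounded mean. Both failures occur at arbitrarily small sampling intervals.

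## I. INTRODUCTION

Only a few species of a biomolecular circuit can usually be measured, and the others are estimated from a model. The EKF is a common tool for this task, but it needs a process noise covariance. The CLE [1] supplies one in terms of the reaction propensities. Dey et al. [2] proposed updating this covariance along the estimated trajectory, and the same rule has recently been used inside a particle filter [3].

Several stability results are available for the EKF. Reif et al. [4] proved mean-square boundedness for small noise and small initial error, assuming uniform bounds on the Riccati solution. Del Moral et al. [5] treated contractive, fully observed systems. Karvonen et al. [6] allowed partial observations, provided that the filter covariance is uniformly bounded and the error dynamics contract. Mbouandi Njiasse et al. [7] considered state-dependent diffusion in the small-noise limit. For ensemble filters, whose covariance is estimated from samples, both divergence [8] and heavy tails [9] are known.

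The closest work is that of Dash and Dey [10]. For contractive drift and Lipschitz propensities, they derive a bound on the sampling interval for mean-square boundedness of the CLE-based filter. Since a large error can enlarge the gain, their recursion for the second moment contains third and fourth moments. They close it by treating the error as Gaussian with the filter's own covariance, with constants that depend on a finite horizon. This leaves a question. Do those higher-order terms reflect a real instability? In particular, can the covariance update destabilize a filter that has no linearization error and is stable for every constant covariance?

We show that it can, and that the threshold is quadratic growth of the covariance.

- For contractive, nearly affine drift, growth with an exponent below two gives a pathwise bound on the estimate. Bounded signal moments then give bounded error moments (Theorem 1). The proof needs no observability, small noise, Gaussian error or a priori bound on the filter covariance.
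- In an explicit bimolecular network, every positive moment of the error diverges, even though the signal obeys the filter's own model (Theorem 2).
- In the corresponding networks of order three or more, the estimate tends to infinity with positive probability (Theorem 3).

Near affinity, defined below, is not assumed in [10]. The propensities in our examples are locally but not globally Lipschitz.

The upper bounds start from Schweppe's innovation decomposition [11]. Bounding a least-squares cost by a noise-free trajectory is familiar from optimization-based filter analysis; see Rawlings et al. [12]. The examples use an unstable transmission zero, whose role for constant covariances is classical [13].

Section II describes the system and the filter. Section III proves the stability theorem, Section IV analyzes the examples, and Section V concludes.

## II. SYSTEM DESCRIPTION AND DEFINITIONS

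### A. Dynamics of the Reaction Network

Consider a network with $n$ species, stoichiometric matrix $V$ and propensities $\mathcal A=(a_1,\dots,a_m)^T$. Its discrete-time CLE with sampling interval $\delta$ is

$$x_{k+1}=f(x_k)+Q(x_k)^{1/2}w_k, \tag{1}$$

where the $w_k$ are independent standard Gaussian vectors, independent of $x_0$, and

$$f(x)=x+\delta V\mathcal A(x),\qquad Q(x)=\delta V\,\mathrm{diag}\big(|a_1(x)|,\dots,|a_m(x)|\big)V^T. \tag{2}$$

The absolute values keep $Q$ positive semidefinite away from the physical states. Other conventions are discussed in Remark 2. The measurements are

$$y_k=Cx_k+v_k, \tag{3}$$

where the $v_k\sim\mathcal N(0,R)$, $R\succ0$, are independent of each other and of the signal $(x_k)$. The signal is required to satisfy (1) only where this is stated.

### B. State Estimation with EKF

Let $F$ be the Jacobian of $f$.

> **Algorithm 1.** Choose deterministic $\hat x_0$ and $P_0\succeq0$. For $k=1,2,\dots$:
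>
> *Prediction:*
> $$\hat x_k^-=f(\hat x_{k-1}),\qquad P_k^-=F(\hat x_{k-1})P_{k-1}F(\hat x_{k-1})^T+Q(\hat x_{k-1}).$$
>
> *Correction:*
> $$\nu_k=y_k-C\hat x_k^-,\qquad S_k=CP_k^-C^T+R,\qquad K_k=P_k^-C^TS_k^{-1},$$
> $$\hat x_k=\hat x_k^-+K_k\nu_k,\qquad P_k=P_k^--K_kS_kK_k^T.$$

The error is $e_k=x_k-\hat x_k$. We have $0\preceq P_k\preceq P_k^-$. Moreover, for every matrix $J$ of the same size as $K_k$,

$$P_k\preceq (I-JC)P_k^-(I-JC)^T+JRJ^T, \tag{4}$$

because the two sides differ by $(J-K_k)S_k(J-K_k)^T$.

Norms are Euclidean or spectral, $t_+=\max(t,0)$, and $c$ denotes a positive constant that may change between occurrences.

## III. STOCHASTIC STABILITY ANALYSIS

**Definition 1.** The error is *exponentially bounded in $r$th mean* if $E\|e_k\|^r\le C_1\gamma^k+C_0$ for all $k$, where $C_0$ and $\gamma\in(0,1)$ do not depend on $\hat x_0$. It is *bounded in probability* if $\sup_k\Pr(\|e_k\|>b)\to0$ as $b\to\infty$.

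The constant $C_1$ may depend on $\hat x_0$. Unlike [10], we do not write it as a multiple of the initial mean-square error.

**Assumption 1 (contraction).** The map $f$ is continuously differentiable and $\|F(x)\|\le L<1$ for all $x$.

**Assumption 2 (near affinity).** $\|f(x)-F(x)x\|\le D$ for all $x$.

**Assumption 3 (growth).** The covariance $Q(x)\succeq0$ used in Algorithm 1 is measurable and satisfies $\|Q(x)\|\le q_0+q\|x\|^p$, where $q>0$. It need not have the form (2).

Assumption 2 holds when each propensity is affine or a saturating function such as $x_i^2/(1+x_i^2)$ or $x_i/(1+|x_i|)$. For these networks, (2) satisfies Assumption 3 with $p=1$.

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) Let $0\le p<2$. There is a constant $c$, independent of $\hat x_0$, such that for every measurement sequence and every $k\ge1$,*

$$\|\hat x_k\|^{2-p}\le c\big(1+\|\hat x_0\|^2-k\big)_+ +\sum_{j=1}^k\Big(c(1+\|y_j\|^2)-(k-j)^{1-p/2}\Big)_+ . \tag{5}$$

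*For every $r>0$ there is an $r'$ such that $\sup_kE\|x_k\|^{r'}<\infty$ implies exponential boundedness in $r$th mean. The signal (1) satisfies this condition for all $r'$ if $x_0$ has all moments.*

*(b) Let $p=2$. There is a $q_*>0$, depending only on $L,D,C,R$, such that the error is bounded in probability whenever the signal is stationary and ergodic and $qE(1+\|y_1\|^2)<q_*$.*

The proof has four steps.

1. We bound the normalized innovations independently of $Q$.
2. We bound the estimate in terms of these innovations.
3. We combine the two bounds for $p<2$.
4. We combine them on a logarithmic scale for $p=2$.

**Step 1:** Put $N_j=\nu_j^TS_j^{-1}\nu_j$ and $u_j=1+\|y_j\|^2$. We claim that for $0\le s<k$,

$$\sum_{j=s+1}^kN_j\le c_1\Big(\|\hat x_s\|^2+\sum_{j=s+1}^ku_j\Big), \tag{6}$$

where $c_1$ depends only on $L,D,C,R$.

Fix the measurements. Then $F_j=F(\hat x_j)$, $Q_j=Q(\hat x_j)$ and $b_j=f(\hat x_j)-F_j\hat x_j$ are fixed. Consider the auxiliary linear Gaussian model

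$$\zeta_s\sim\mathcal N(\hat x_s,P_s),\qquad \zeta_{j+1}=F_j\zeta_j+b_j+\omega_j,\qquad \omega_j\sim\mathcal N(0,Q_j),$$

with independent noises, observed as in (3). When its Kalman filter is fed $y_{s+1},\dots,y_k$, it reproduces Algorithm 1.

The stacked observation vector of this model has covariance $\Sigma\succeq\mathrm{diag}(R,\dots,R)$ and mean $(C\mu_j)_j$, where $\mu_s=\hat x_s$ and $\mu_{j+1}=F_j\mu_j+b_j$. The innovations are obtained from the centered observations by an invertible linear map $T$ satisfying $T\Sigma T^T=\mathrm{diag}(S_j)$. With $\tilde y=(y_j-C\mu_j)_j$, this gives

$$\sum_{j=s+1}^kN_j=\tilde y^T\Sigma^{-1}\tilde y\le\|R^{-1}\|\sum_{j=s+1}^k\|y_j-C\mu_j\|^2 .$$

Assumptions 1 and 2 imply $\|\mu_j\|\le L^{j-s}\|\hat x_s\|+D/(1-L)$, and (6) follows.

**Step 2:** Let $\rho=(1+L)/2$ and define

$$M_0=\max\{1,\|\hat x_0\|\},\qquad M_k=\max\{1,\|\hat x_k\|,\rho M_{k-1}\}.$$

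Then $\|\hat x_{k-1-i}\|\le\rho^{-i}M_{k-1}$. For $p\le2$, iterating the prediction step gives

$$\|P_k^-\|\le L^{2k}\|P_0\|+\sum_{i=0}^{k-1}L^{2i}\big(q_0+q\rho^{-pi}M_{k-1}^p\big)\le c_2+c_3qM_{k-1}^p,$$

with $c_2=\|P_0\|+q_0/(1-L^2)$ and $c_3=(1-L^2/\rho^2)^{-1}$.

Since $K_kS_kK_k^T\preceq P_k^-$, we have $\|K_k\nu_k\|^2\le\|P_k^-\|N_k$. Also $\|f(x)\|\le L\|x\|+D$. Hence

$$\|\hat x_k\|\le LM_{k-1}+D+\sqrt{(c_2+c_3qM_{k-1}^p)N_k}. \tag{7}$$

**Step 3:** Let $p<2$, $\theta=1-p/2$ and $W_k=M_k^{2\theta}$. As $M_{k-1}\ge1$, (7) gives

$$\|\hat x_k\|\le LM_{k-1}+cM_{k-1}^{p/2}\sqrt{1+N_k}.$$

If the last term is at most $(\rho-L)M_{k-1}$, then $M_k\le\max\{1,\rho M_{k-1}\}$. Otherwise $M_{k-1}\le c(1+N_k)^{1/(2\theta)}$, and substitution gives a bound of the same form for $M_k$. In both cases

$$W_k\le\rho^{2\theta}W_{k-1}+c(1+N_k).$$

We sum this inequality and use (6) and $W_s\le M_s^2$ to obtain

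$$\sum_{j=s+1}^kW_j\le c_4\Big(M_s^2+\sum_{j=s+1}^ku_j\Big)\qquad(0\le s<k). \tag{8}$$

This holds for every measurement sequence, so $s$ may depend on the data. Take the largest $s<k$ with $M_s^2\le k-s$, or $s=0$ if there is none. Then

$$M_s^2\le(k-s)+(M_0^2-k)_+,\qquad W_j>(k-j)^\theta\quad(s<j<k).$$

Since $u_j\ge1$, (8) yields

$$W_k\le c_4(M_0^2-k)_++\sum_{j=s+1}^k\big(2c_4u_j-(k-j)^\theta\big).$$

This proves (5).

For the moments, choose an integer $\ell>1/\theta$. For $j<k$,

$$\big(cu_j-(k-j)^\theta\big)_+\le(cu_j)^{\ell+1}(k-j)^{-\ell\theta},$$

and the weights $(k-j)^{-\ell\theta}$ are summable. By Minkowski's inequality, any given moment of the sum in (5) is bounded uniformly in $k$ if a sufficiently high moment of $x_k$ is. Thus

$$E\|e_k\|^r\le C_0+c\big(1+\|\hat x_0\|^2-k\big)_+^{r/(2-p)} .$$

The last term vanishes after finitely many steps, so Definition 1 holds.

Finally, for $r'\ge1$ the signal (1) satisfies

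$$\|x_{k+1}\|_{L^{r'}}\le L\|x_k\|_{L^{r'}}+c\big(1+\|x_k\|_{L^{r'}}^{p/2}\big).$$

These norms stay bounded because $L<1$ and $p/2<1$.

**Step 4:** Let $p=2$, and put

$$M_*=\max\big\{M_0,\ 1/\rho,\ D/(\rho-L),\ \sqrt{c_2/(c_3q)}\big\}.$$

By (7),

$$M_j\le\max\{M_{j-1},M_*\}\big(\rho+\sqrt{2c_3qN_j}\big).$$

For $t\ge0$,

$$\log(\rho+t)\le\rho-1+t\le-\frac{1-\rho}{2}+\frac{t^2}{2(1-\rho)}.$$

Let $s$ be the last index before $k$ with $M_s\le M_*$. Taking logarithms, summing and using (6), we find

$$\log M_k\le c+\frac{c_1c_3}{1-\rho}\sum_{j=s+1}^k(qu_j-q_*),\qquad q_*=\frac{(1-\rho)^2}{2c_1c_3}.$$

We finish with Loynes' argument [14]. The sequence $(u_j)$ is stationary and ergodic, and we extend it to negative times. The maximum over $s$ of the last sum is stochastically dominated by $\sup_{\ell\ge1}\sum_{i=1}^{\ell}(qu_{-i}-q_*)$. By the ergodic theorem, this supremum is almost surely finite when $qEu_1<q_*$. Hence $\hat x_k$, and therefore $e_k$, is bounded in probability. ∎

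**Corollary 1.** *Consider a mass-action network with reactions of order at most one, so that $f(x)=Ax+b$. Suppose that $A$ has spectral radius below one, and that the signal obeys (1) with $x_0$ having all moments. Then the error is exponentially bounded in $r$th mean for all $r$, $C$, $R$ and $P_0$.*

*Proof.* Algorithm 1 commutes with linear changes of coordinates, and $\|A\|<1$ in suitable coordinates. Apply Theorem 1(a) with $p=1$. ∎

For these networks, any sampling interval that makes the Euler drift stable therefore suffices.

## IV. EXAMPLE AND DIVERGENCE ANALYSIS

Take a two-stage gene expression model with transcript $X$ and protein $Y$, and add two reactions of integer order $p\ge2$:

$$\emptyset\xrightarrow{2}X,\qquad X\xrightarrow{2}\emptyset,\qquad X\xrightarrow{2}X+Y,\qquad Y\xrightarrow{1}\emptyset,$$

$$pX\xrightarrow{\kappa}(p+1)X,\qquad pX\xrightarrow{\kappa}(p-1)X. \tag{9}$$

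Both added reactions have propensity $\kappa\psi(X)$, where $\psi(X)=X(X-1)\cdots(X-p+1)$. They cancel in the drift. With $x=(X,Y)^T$,

$$f(x)=Ax+\begin{bmatrix}2\delta\\0\end{bmatrix},\qquad A=\begin{bmatrix}1-2\delta&0\\2\delta&1-\delta\end{bmatrix},\qquad Q=\mathrm{diag}(Q^X,Q^Y),$$

$$Q^X=2\delta\big(1+|X|+\kappa|\psi(X)|\big),\qquad Q^Y=\delta\big(2|X|+|Y|\big).$$

The sensor reads the difference of the species, so $C=(1,-1)$.

Throughout this section, $0<\delta\le1/4$, $R>0$, $\hat x_0$ and $P_0\succeq0$ are arbitrary but fixed. Constants may depend on them and on $p$ and $\kappa$. Superscripts denote entries of vectors and matrices, and

$$z=1+\delta.$$

The matrix $(I-A^TA)/\delta$ has positive diagonal and determinant $4(1-3\delta+\delta^2)>0$. Thus $\|A\|<1$, and Assumptions 1–3 hold with exponent $p$.

If $Q(\cdot)$ is replaced by any constant positive semidefinite matrix, stability of $A$ implies that $K_k$ converges to a gain $K$ for which $(I-KC)A$ has spectral radius below one [15, Sec. 4.4]. The estimate is then an exponentially stable affine function of the data. Consequently, for every constant-covariance filter and every $r\ge1$,

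$$\sup_kE\|x_k\|^r<\infty\quad\Longrightarrow\quad\sup_kE\|e_k\|^r<\infty. \tag{10}$$

**Theorem 2.** *Let $p=2$ and $0<\kappa\le1$, and let the signal obey (1) with any initial law.*

*(a) There is a constant $c$ such that, for all large $k$, the error of Algorithm 1 satisfies*

$$\Pr\big(\|e_k\|\ge k^{-c}z^k\big)\ge\exp(-c\log^2k).$$

*Hence $\liminf_k k^{-1}\log E\|e_k\|^r\ge r\log(1+\delta)$ for every $r>0$.*

*(b) If $E\|x_0\|^2<\infty$, the signal and the error of every constant-covariance filter are bounded in mean square.*

*(c) The signal has an ergodic stationary law. If it starts from such a law and $\kappa$ is small enough, depending on $\delta$ and $R$, then the error of Algorithm 1 is bounded in probability.*

**Theorem 3.** *Let $p\ge3$ and $\kappa>0$. Let the signal be any process with $\sup_kE\|x_k\|<\infty$, for example the jump process of (9), started from a fixed state and sampled at the times $k\delta$. With positive probability, both entries of $z^{-k}\hat x_k$ converge to the same positive limit. The error of Algorithm 1 is therefore not bounded in probability, whereas every constant-covariance filter has $\sup_kE\|e_k\|<\infty$.*

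The idea is that the transfer function from noise in $X$ to the sensor has a zero at $z>1$. A filter with very large $Q^X$ attributes each innovation to $X$ and inherits this zero as a growing mode. Its covariance along that mode grows like $z^{2k}$ and would soon overtake a constant $Q^X$, at which point the gain would correct the mode. Here $Q^X(\hat x_k)$ grows like $z^{pk}$, so it keeps pace when $p\ge2$.

The proofs have four steps.

1. We control the gain after a run of small innovations.
2. We show that one large innovation then starts the growing mode.
3. We produce such data with positive probability, which proves Theorem 3.
4. We produce them with a quantitative probability bound, which proves Theorem 2.

**Step 1:** Call the data *quiet before $\tau$* if $|\nu_j|\le\epsilon2^{-j}$ for $1\le j<\tau$.

**Lemma 1.** *There are positive constants $\epsilon,B,\chi$ and an integer $\tau_0\ge1$ with the following property. If the data are quiet before $\tau$, then $\|\hat x_\tau^-\|,\|P_\tau^-\|,\|K_\tau\|\le B$. If also $\tau\ge\tau_0$, then $K_\tau^X\ge\chi$.*

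*Proof.* The fixed point of $f$ is $\bar x=(1,2)^T$. While $\hat x_0,\dots,\hat x_{k-1}$ lie in the ball of radius $\|\hat x_0-\bar x\|+1$ about $\bar x$, the quantities $\hat x_k^-$, $P_k^-$ and $K_k$ are bounded by a constant $B$. Take $\epsilon=1/B$. For quiet data,

$$\|\hat x_k-\bar x\|\le\|A\|\,\|\hat x_{k-1}-\bar x\|+2^{-k}.$$

By induction the estimate stays in the ball for $k<\tau$, and $\hat x_k=\bar x+o(1)$. Here $o(1)$ tends to zero as $k$ grows, uniformly over $\tau>k$ and quiet data.

It follows that $Q^X(\hat x_k)=4\delta+o(1)$. The inequality $P_{k+1}^{XX}\le(1-2\delta)^2P_k^{XX}+Q^X(\hat x_k)$ then gives

$$P_k^{XX}\le(1-\delta)^{-1}+o(1).$$

Let $g_k$ be the first entry of $P_k^-C^T$. We have $CA=(1-\delta)C-(3\delta,0)$ and $P_kC^T=(R/S_k)P_k^-C^T$. Therefore

$$g_{k+1}=(1-2\delta)(1-\delta)\frac R{S_k}\,g_k-3\delta(1-2\delta)P_k^{XX}+Q^X(\hat x_k).$$

The coefficient of $g_k$ lies in $[0,1]$, and for large $k$ the other two terms sum to at least $\delta$. So $g_{k+1}\ge\min(g_k,0)+\delta$. Since $|g_k|\le2B$, we have $g_k\ge\delta$ after a bounded number of further steps, and this persists up to time $\tau$. Then $K_\tau^X=g_\tau/S_\tau\ge\delta/(2B+R)$. ∎

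**Step 2:** Put $d_k=y_{k+1}-(1-\delta)y_k$.

**Lemma 2.** *There is a constant $t_0$ with the following property. Suppose that the data are quiet before $\tau\ge\tau_0$, that $\nu_\tau=t$ with $|t|\ge t_0$, and that*

$$|d_{\tau+j}|\le|t|^{2/3}z^{j/2}\qquad(j\ge0). \tag{11}$$

*Let $\xi_j=\hat X_{\tau+j}/(tz^j)$. If $p=2$, then $\xi_j\ge\chi/2$ for $0\le j\le|t|^{1/2}$. If $p\ge3$, then $\xi_j$ and $\hat Y_{\tau+j}/(tz^j)$ converge to a common limit, which is at least $\chi/2$.*

*Proof.* We count time from $\tau$. Implied constants do not depend on $t$, $\tau$, the time index or the data.

Define the residual $\sigma_j=y_j-C\hat x_j=R\nu_j/S_j$. The formula for $CA$ gives

$$\nu_{j+1}=3\delta\hat X_j+d_j+(1-\delta)\sigma_j-2\delta. \tag{12}$$

Substituting this into $\hat X_{j+1}=(1-2\delta)\hat X_j+2\delta+K^X_{j+1}\nu_{j+1}$, we obtain

$$\hat X_{j+1}=z\hat X_j+d_j+(1-\delta)\sigma_j-(1-K_{j+1}^X)\nu_{j+1}. \tag{13}$$

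By Lemma 1, $\xi_0=K_0^X+O(1/|t|)$ with $\chi\le K_0^X\le B$. Also $0\le\sigma_0/t\le1$ and $y_0=t+O(1)$. From (11), $y_j=O(|t|z^{j/2})$.

We prove by induction on $k$ that

$$\chi/2\le\xi_j\le B+2,\qquad|\sigma_j|\le|t|\qquad(0\le j\le k), \tag{14}$$

with the restriction $k\le|t|^{1/2}$ when $p=2$. It holds at $k=0$ for large $t_0$.

Assume (14), and let $j\le k$. Since $\hat Y_j=\hat X_j-y_j+\sigma_j$,

$$Q^Y(\hat x_j)=O(|t|z^j),\qquad S_{j+1}\ge Q^X(\hat x_j)\ge c(|t|z^j)^p.$$

Write $\pi_j=(P_j^-)^{YY}$ and $\mathbf 1=(1,1)^T$. Inequality (4) with $J=(1,0)^T$ reads

$$P_j\preceq\pi_j\mathbf 1\mathbf 1^T+RJJ^T.$$

The second row of $A$ sums to $z$, so

$$\pi_{j+1}\le z^2\pi_j+4\delta^2R+Q^Y(\hat x_j).$$

As $\pi_0\le B$, this gives $\pi_j=O(|t|z^{2j})$ for $j\le k+1$. Because $Q$ is diagonal and $\|A\|<1$, we also have $|(P_{j+1}^-)^{XY}|\le\|P_j\|\le2\pi_j+R$. Thus, for $j\le k$,

$$1-K_{j+1}^X=\frac{\pi_{j+1}-(P_{j+1}^-)^{XY}+R}{S_{j+1}}=O\big(|t|^{1-p}z^{-(p-2)j}\big).$$

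By (12), $\nu_{j+1}=O(|t|z^j)$, and so $\sigma_{j+1}=O(1/|t|)$. Dividing (13) by $tz^{j+1}$ and summing over $j\le k$ gives

$$\xi_{k+1}=\xi_0+\frac{(1-\delta)\sigma_0}{zt}+O(|t|^{-1/3})+O\Big(|t|^{1-p}\sum_{j=0}^kz^{-(p-2)j}\Big).$$

The second term lies in $[0,1]$. The last term is $O(t^{-2})$ if $p\ge3$, and $O(|t|^{-1/2})$ if $p=2$ and $k+1\le|t|^{1/2}$. For large $t_0$, this proves (14) at $k+1$.

When $p\ge3$, the same bounds show that the increments of $\xi_j$ are absolutely summable. Since $\hat Y_j-\hat X_j=O(|t|z^{j/2})$, the two limits agree. ∎

**Step 3 (proof of Theorem 3):** Since $E\sum_kz^{-k/4}\|x_k\|<\infty$, almost every signal path satisfies $\|x_k\|=o(z^{k/4})$. Condition on such a path. The $y_k$ are then independent nondegenerate Gaussian variables.

Fix $\tau=\tau_0$ and $t_1=\max\{t_0,3^{3/2}\}$. Choose an integer $\ell$ with

$$z^{\ell/2}\ge t_1+1+2B+1/\delta.$$

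Consider the event that the data are quiet before $\tau$, that $\nu_\tau\in[t_1,t_1+1]$, and that $|d_{\tau+j}|\le1$ for $0\le j<\ell$. It confines each of finitely many measurements to an interval of positive length determined by the earlier ones. It therefore has positive probability. On this event $|y_{\tau+\ell}|\le z^{\ell/2}$.

The event that $|y_{\tau+j}|\le z^{j/2}$ for all $j>\ell$ is independent of the first. It also has positive probability, because the individual failure probabilities are below one and summable. On the intersection, $|d_{\tau+j}|\le3z^{j/2}$ for all $j\ge0$. Thus (11) holds, and Lemma 2 applies with $t>0$.

For the jump process, the generator maps the function $2X+Y$ to $4-(2X+Y)$. A nonnegative function with finite sublevel sets, on which the generator is bounded above, rules out explosion [16, Thm. 2.1]. Dynkin's formula and Fatou's lemma then bound the mean of $2X+Y$ by $4+2X_0+Y_0$ at all times.

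The claim about constant covariances is (10) with $r=1$. ∎

**Step 4 (proof of Theorem 2):** For $\kappa\le1$ and $\delta\le1/4$, we have $(1-2\delta)^2+2\delta\kappa\le1-\delta$. By convexity, $(2\delta X+(1-\delta)Y)^2\le4\delta X^2+(1-\delta)Y^2$. After absorbing linear terms, (1) gives

$$\begin{aligned}E(X_{k+1}^2\mid x_k)&\le(1-\delta/2)X_k^2+c,\\ E(Y_{k+1}^2\mid x_k)&\le(1-\delta/2)Y_k^2+c(1+X_k^2),\end{aligned} \tag{15}$$

where $c$ depends only on $\delta$. Together with (10), this proves (b).

The chain is Feller, so (15) and the Krylov–Bogoliubov theorem give a stationary law, which can be chosen ergodic. By (15), the second moment of any stationary law is bounded in terms of $\delta$ alone. Assumption 3 holds with $q=3\delta\kappa$ and a suitable $q_0$. Since $q_*$ does not depend on $q_0$, Theorem 1(b) proves (c).

For (a), fix a large $k$ and put $\Lambda=2k^2$. We let the signal grow to size $\Lambda$ along the line $X=Y$, where the sensor does not see it, and then let $X$ fall.

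*Hidden growth.* Let $H$ be a large constant. Call time $j$ *good* if $Y_j\ge H$, $|X_j-Y_j|\le1$, and the data are quiet before $j+1$.

Time $2$ is good with positive probability. Indeed, $Q^X\ge2\delta$ and $R>0$, so $X_1,X_2,v_1,v_2$ have nondegenerate conditional Gaussian laws. Taking $X_1$ large relative to $|Y_1|$ and $w_1^Y\ge0$ makes $Y_2\ge H$, and the remaining requirements confine $X_2,v_1,v_2$ to intervals. For a suitable constant $H'$, we may also require $Y_2\le H'$.

From a good time $j$, impose in turn

$$0\le w_j^Y\le1,\qquad|X_{j+1}-Y_{j+1}|\le1,\qquad|\nu_{j+1}|\le\epsilon2^{-j-1}. \tag{16}$$

The protein equation is

$$Y_{j+1}=zY_j+2\delta(X_j-Y_j)+\sqrt{Q^Y(x_j)}\,w_j^Y.$$

For large $H$ it gives $z^{1/2}Y_j\le Y_{j+1}\le2Y_j$, so time $j+1$ is good.

The first condition in (16) has a fixed positive probability. Given it, $X_{j+1}$ is Gaussian with mean $O(Y_j)$ and standard deviation between two positive multiples of $Y_j$. The second condition thus has conditional probability at least $c/Y_j$. By Lemma 1 we then have $\nu_{j+1}=v_{j+1}+O(1)$, so the third has conditional probability at least $c2^{-j}$.

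Continue until the first good time, denoted $\tau-1$, at which $Y\ge\Lambda$. The growth bounds give $Y_{\tau-1}\le2\Lambda$ and $\tau_0\le\tau\le c\log\Lambda$ for large $k$.

*The fall.* At the next step impose

$$0\le w^Y_{\tau-1}\le1,\qquad|X_\tau|\le1,\qquad|v_\tau|\le1.$$

The same Gaussian estimate shows that this has conditional probability at least $c/\Lambda$.

Let $\mathcal E$ be the event that all the conditions so far hold. There are $O(\log\Lambda)$ steps, each of conditional probability at least $\Lambda^{-c}$. Hence

$$\Pr(\mathcal E)\ge\exp(-c\log^2k). \tag{17}$$

On $\mathcal E$ the data are quiet before $\tau$, and $t=\nu_\tau=-Y_\tau+O(1)$ with $\Lambda\le Y_\tau\le4\Lambda$. In particular $|t|\ge k^2$.

*After the fall.* Condition on the history up to the stopping time $\tau$, on $\mathcal E$. By (15), uniformly in $j\ge0$,

$$EX_{\tau+j}^2=O(1),\qquad E|Y_{\tau+j}|=O(\Lambda).$$

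Equations (1) and (3) give

$$d_i=X_{i+1}-zX_i-\sqrt{Q^Y(x_i)}\,w_i^Y+v_{i+1}-(1-\delta)v_i,$$

so $Ed_{\tau+j}^2=O(\Lambda)$. By Chebyshev's inequality, (11) fails with conditional probability at most

$$\sum_{j\ge0}O\big(\Lambda\cdot\Lambda^{-4/3}z^{-j}\big)=O(\Lambda^{-1/3}).$$

Similarly, $|X_k|>k$ has conditional probability $O(k^{-2})$.

With conditional probability at least $1/2$, neither failure occurs. Since $0\le k-\tau\le|t|^{1/2}$, Lemma 2 then gives, for large $k$,

$$\|e_k\|\ge\frac\chi2k^2z^{k-\tau}-k\ge z^{k-\tau}\ge k^{-c}z^k.$$

Together with (17), this proves (a). ∎

**Remark 1.** Theorem 2(a) includes the perfect initialization $\hat x_0=x_0$, $P_0=0$. In the setting of part (c), the error is bounded in probability while all its positive moments diverge. The divergence there comes from rare excursions, which a simulation with few sample paths can miss.

**Remark 2.** The proofs of Theorems 2 and 3 are unchanged if $|a_i|$ in (2) is replaced by $(a_i)_+$. In Theorem 3 the estimate escapes with $\hat X>0$, so that result also holds if $Q$ is evaluated at the projection of the estimate onto the nonnegative orthant. In Theorem 2 it escapes with $\hat X<0$, and our proof does not cover that projected rule.

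## V. CONCLUSION

For contractive, nearly affine drift, two is the critical growth exponent of an estimate-dependent process noise covariance. Below it, bounded signal moments give bounded error moments for every linear sensor. At exponent two all positive error moments can diverge, and for reactions of higher order the estimate itself can escape to infinity. Faster sampling removes neither failure in the examples.

Theorem 1 also gives a remedy. Under Assumptions 1 and 2, replacing $Q(x)$ by

$$\frac{Q(x)}{\max\big\{1,\ \|Q(x)\|/(q(1+\|x\|))\big\}}$$

restores the bound (5) with $p=1$ and leaves the covariance unchanged wherever $\|Q(x)\|\le q(1+\|x\|)$.

Networks with a quadratic drift, including the binding model simulated in [10], lie outside these assumptions and are not settled here.

## REFERENCES

[1] D. T. Gillespie, "The chemical Langevin equation," *J. Chem. Phys.*, vol. 113, 2000.

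[2] A. Dey, K. Chakrabarti, K. K. Gola, and S. Sen, "A Kalman filter approach for biomolecular systems with noise covariance updating," arXiv:1712.02150.

[3] S. Dash and A. Dey, "A modified Rao-Blackwellised particle filter based on updated process noise covariance for chemical reaction networks," arXiv:2609.31158.

[4] K. Reif, S. Günther, E. Yaz, and R. Unbehauen, "Stochastic stability of the discrete-time extended Kalman filter," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[5] P. Del Moral, A. Kurtzmann, and J. Tugaut, "On the stability and the exponential concentration of extended Kalman-Bucy filters," arXiv:1606.08251.

[6] T. Karvonen, S. Bonnabel, E. Moulines, and S. Särkkä, "On stability of a class of filters for non-linear stochastic systems," arXiv:1809.05667.

[7] I. Mbouandi Njiasse, F. Ouabo Kamkumo, and R. Wunderlich, "Convergence of the extended Kalman filter with small and state-dependent noise," arXiv:2511.10814.

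[8] D. Kelly, A. J. Majda, and X. T. Tong, "Concrete ensemble Kalman filters with rigorous catastrophic filter divergence," *Proc. Natl. Acad. Sci. USA*, vol. 112, 2015.

[9] A. N. Bishop and P. Del Moral, "On the mathematical theory of ensemble (linear-Gaussian) Kalman-Bucy filtering," arXiv:2006.08843.

[10] S. Dash and A. Dey, "An exponentially stable extended Kalman filter with estimate-dependent process noise covariance for chemical reaction networks," arXiv:2604.23182.

[11] F. C. Schweppe, "Evaluation of likelihood functions for Gaussian signals," *IEEE Trans. Inf. Theory*, vol. 11, 1965.

[12] J. B. Rawlings, T. Quah, and M. A. Müller, "On asymptotic stability of the time-varying Kalman filter for unstabilizable linear systems: an optimization perspective," arXiv:2609.18925.

[13] H. Kwakernaak and R. Sivan, "The maximally achievable accuracy of linear optimal regulators and linear optimal filters," *IEEE Trans. Autom. Control*, vol. 17, 1972.

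[14] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philos. Soc.*, vol. 58, 1962.

[15] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice-Hall, 1979.

[16] S. P. Meyn and R. L. Tweedie, "Stability of Markovian processes III: Foster–Lyapunov criteria for continuous-time processes," *Adv. Appl. Probab.*, vol. 25, 1993.
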